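\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathbb{R}_{\mathrm{an,exp}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\begin{frontmatter}

\title{How much must a trial remember? Sharp memory requirements for computing posterior probabilities in Bayesian response-adaptive trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bayesian response-adaptive trial with a binary endpoint repeatedly needs the posterior probability that each of its $k$ arms is best. Kaddaj et al.\ compute these probabilities exactly, in time linear in the trial size, by carrying $2^k-2$ numbers from one patient to the next. Since $2k$ counts determine the posterior, it is natural to ask whether this exponential memory can be avoided.

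We show that it cannot. Consider linear-time algorithms on real numbers that may use arithmetic, comparisons, exponentials, logarithms, analytic functions on bounded ranges, and arbitrary tables indexed by two or three linear combinations of the counts. An exact algorithm must carry $2^k-3$ numbers besides the counts, and this many suffice. If an error of $n^{-\gamma+o(1)}$ after $n$ patients is acceptable, the minimum is exactly $\binom k1+\dots+\binom ks-1$, where $s=\min(\lceil2\gamma\rceil,k-1)$. It is attained by a new truncated recursion, whose cost is polynomial in $k$ for fixed $\gamma$. We also determine the saving that tables with any larger number of indices can bring. In particular, no fixed formula reduces the $k$-armed probability to probabilities with fewer arms, even approximately.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Bayesian response-adaptive randomisation (BRAR) goes back to Thompson (1933). It assigns each patient to an arm according to that arm's posterior probability of superiority (PPS), and the same probabilities usually serve as test statistics. They are needed after every interim analysis of every trial simulated at the design stage, so the cost of computing them matters.

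For binary endpoints and integer Beta priors there are two kinds of exact method. The first evaluates a finite sum from the current counts, as in Thompson (1933) and Miller (2014) for few arms and Jeunen (2025) for any number. Such a method remembers nothing but the counts, and its cost per patient grows with the trial. The second updates the previous answer. Extending a recurrence of Cook (2003), Kaddaj et al.\ (2024) obtained an update whose cost does not depend on the number of patients. To close the recursion they store one probability for every non-empty proper subset of the $k$ arms. The resulting factor $2^k$ is why their recommendations turn towards Monte Carlo estimates from thirteen arms onwards.

In this paper, we ask how many numbers any linear-time method must carry between patients. The counts are sufficient statistics, so an obstruction can only be computational. To our knowledge no lower bound has been given. The closest results are of two types. Wimp (1983) and Zeilberger (1992) showed that a general ${}_3F_2(1)$ series, the type of sum that gives the two-armed PPS, is not a quotient of Gamma functions, and Schneider (2010) gave a method for proving sums algebraically independent. Koyama and Takemura (2015) showed that a system of differential equations for $r$-dimensional normal orthant probabilities has rank $2^r$. These results concern algebraic formulae and linear systems. They do not constrain a program that encodes its memory non-linearly, branches, consults tables, occasionally takes a long step, or makes small errors.

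Our contributions are as follows. First, we prove that exact evaluation in linear time requires $2^k-3$ stored numbers, in a model that permits all of these devices. The algorithm of Kaddaj et al.\ is therefore within one number of optimal. Second, we find the exact minimum at every polynomial level of accuracy: each further factor $n^{-1/2}$ in the error costs one further layer of subsets. Third, we find the exact minimum when precomputed tables with any given number of indices are available.

Section~\ref{s:methods} defines the model, states the main theorem and gives the algorithms that attain it. Section~\ref{s:lower} explains the lower bound. Section~\ref{s:cs} treats a three-armed design that looks for both the best and the worst arm, and Section~\ref{s:disc} discusses the scope of the results. The proofs are in Appendix~\ref{app}.

\section{Methods}\label{s:methods}

\subsection{Introductory notation}

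There are $k\ge2$ arms, labelled by $[k]=\{0,\dots,k-1\}$. A \emph{state} is a vector $\bm x=(a_0,b_0,\dots,a_{k-1},b_{k-1})$ of positive integers, representing independent $\mathrm{Beta}(a_j,b_j)$ posteriors. The trial starts at a fixed prior state $\bm x^0$. A success on arm $j$ increases $a_j$ by one, and a failure increases $b_j$ by one. A \emph{path} is any sequence of such outcomes. We write $|\cdot|$ for the $\ell^1$ norm of a vector.

For non-empty $S\subseteq[k]$, let $a_S=\sum_{j\in S}a_j$ and $b_S=\sum_{j\in S}b_j$. Let $f_S$ and $F_S$ be the density and distribution function of $\mathrm{Beta}(a_S,b_S)$, written $f_j$ and $F_j$ when $S=\{j\}$. Following Kaddaj et al.\ (2024), define
\begin{equation}
P(\bm x;S)=\int_0^1f_S(p)\prod_{j\notin S}F_j(p)\,dp .
\end{equation}
This is the PPS of the arm obtained by merging the arms in $S$. The randomisation probabilities are the $P(\bm x;\{j\})$, and $P(\bm x;[k])=1$. For $1\le s\le k-1$, put
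\[
\cS_s=\{S\subset[k]:1\le|S|\le s,\ S\neq\{0\}\},\qquad D_s=|\cS_s|=\sum_{i=1}^s\binom ki-1 .
\]
We omit $\{0\}$ because the randomisation probabilities sum to one.

\subsection{Computing randomisation probabilities sequentially}

A subset of $\R^p$ is \emph{tame} if it is definable, with real parameters, in the structure $\Ran$. This means that it is obtained by finitely many unions, complements, products and projections from semialgebraic sets, the graph of $\exp$, and graphs of real-analytic functions restricted to compact boxes. A function is tame if its graph is. Arithmetic, roots, real powers, exponentials, logarithms and maxima are all tame.

A \emph{scheme with $M$ registers and $d$-way tables} is a finite deterministic program that is run once for each patient. It receives the current state, the patient's arm and response, and the $M$ real numbers left in the registers by the previous run. The initial register values are part of the scheme. It returns new register values and estimates of the $k$ new randomisation probabilities. It may loop and use unlimited scratch arrays, which are erased between patients. Each of the following counts as one operation:
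\begin{itemize}
\item evaluating a tame function, copying a number, or branching on a comparison;
\item reading an entry of a table, which is an arbitrary function $\mathbb Z^d\to\R$;
\item adding or subtracting \emph{indices}. These are the integer variables that address tables and arrays, and they are built in this way from the entries of the state and the constant~$1$.
\end{itemize}
Some restriction on indices is needed, since otherwise a one-way table could list every answer. The Beta function $B$ is a two-way table, so the algorithm of Kaddaj et al.\ is a scheme with $d=2$. With $d=2r$, exact probabilities for $r$-armed trials are available at unit cost.

A scheme is \emph{linear-time} if, for some $C_0$, it processes the first $n$ patients of every path in at most $C_0n$ operations, for every $n$. The constant may depend on $k$ in any way, and individual patients may be expensive. Let $\varepsilon(n)$ be the largest absolute error of an estimate after patient $n$, over all paths. The scheme has \emph{order} $\gamma\in(0,\infty)$ if $\varepsilon(n)\le n^{-\gamma+o(1)}$, and order $\infty$ if it is exact.

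\subsection{How many registers are needed?}

\begin{theorem}\label{thm:main}
Let $k\ge2$, $2\le d\le2k-1$ and $0<\gamma\le\infty$. The smallest number of registers in a linear-time scheme of order $\gamma$ with $d$-way tables is
\[
\sum_{i=1}^{s}\binom ki-1,\qquad\text{where }s=\min\bigl(\lceil2\gamma\rceil,\;k-\lfloor d/2\rfloor\bigr).
\]
\end{theorem}

Appendix~\ref{a:main} deduces this from the results below. The range of $d$ cannot be extended upwards, since a $2k$-way table can hold the answers themselves. Taking $\gamma=\infty$ gives the answer to our opening question.

\begin{corollary}
With two-way or three-way tables, $2^k-3$ registers are necessary and sufficient to compute the randomisation probabilities exactly in linear time.
\end{corollary}

\subsubsection{Exact evaluation}

The recursion in the next lemma is that of Kaddaj et al.\ (2024). We add a bound on its coefficients, and prove both in Appendix~\ref{a:lemmas}. For $j\notin S$, let
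\[
\kappa_{S,j}=\frac{B(a_S+a_j,b_S+b_j)}{B(a_S,b_S)B(a_j,b_j)} .
\]

\begin{lemma}\label{lem:rec}
If a success on arm $j$ takes $\bm x$ to $\bm x^+$, then
\begin{equation}\label{eq:rec}
P(\bm x^+;S)-P(\bm x;S)=
\begin{cases}
\sum_{i\notin S}(\kappa_{S,i}/a_S)\,P(\bm x;S\cup\{i\})&\text{if }j\in S,\\[2pt]
-(\kappa_{S,j}/a_j)\,P(\bm x;S\cup\{j\})&\text{if }j\notin S.
\end{cases}
\end{equation}
For a failure, the signs are reversed and the denominators are $b_S$ and $b_j$. Each coefficient has absolute value at most $a_j^{-1/2}$ for a success, and at most $b_j^{-1/2}$ for a failure.
\end{lemma}

Sets of one size are thus updated from sets of the next size. If the probabilities with $|S|=s+1$ can be read from a table, only those with $S\in\cS_s$ have to be stored.

\subsubsection{Approximate evaluation}

When the counts are of order $n$, an error in one layer of subsets is multiplied by about $n^{-1/2}$ on entering the layer below. We can therefore freeze layer $s$ and discard all larger sets, provided that the registers are refreshed from time to time. Algorithm~\ref{algo} does this.

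\begin{algorithm}[ht]
\caption{Truncated recursion of depth $s$: the run for patient $n$}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Registers:} estimates $\hat P(S)$ for $S\in\cS_s$
\State $q\gets\lfloor\log_2n\rfloor$ and $h\gets(q+1)^4$ \Comment{functions of $n$ are one-way tables}
\If{$h$ divides $n-2^q$, or the entry about to be increased is at most $2^q/h$}
\State Refresh: compute each $\hat P(S)$ at the new state to within $2^{-(q+1)s}$ by Lemma~\ref{lem:refresh}
\Else
\State Update each $\hat P(S)$ with $|S|<s$ by Lemma~\ref{lem:rec}, using the old register values
\State Leave each $\hat P(S)$ with $|S|=s$ unchanged
\EndIf
\State \textbf{Output:} $\hat P(\{j\})$ for $j\geq1$, and $1-\sum_{j\ge1}\hat P(\{j\})$ for arm $0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For $1\le s\le k-1$, Algorithm~\ref{algo} uses $D_s$ registers and two-way tables. It processes $n$ patients in $k^{\cO(1)}D_s\,n$ operations, and for fixed $k$ it has $\varepsilon(n)=\cO(n^{-s/2}\log^{6s}n)$.
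\end{theorem}

The proof is in Appendix~\ref{a:upper}. The guarantee covers every path, including those on which some arm has very few successes or failures. It relies on a refresh whose cost does not depend on the size of the counts.

\begin{lemma}\label{lem:refresh}
For every $\bm x$, $S$ and $0<\eta<1$, the probability $P(\bm x;S)$ can be computed to within $\eta$ in $\cO(k^3\log^4(8k/\eta))$ operations, using only the state and the Beta function.
\end{lemma}

\section{Investigation of schemes with fewer registers}\label{s:lower}

The lower bound in Theorem~\ref{thm:main} holds in the following slightly stronger form, proved in Appendix~\ref{a:lower}.

\begin{theorem}\label{thm:lower}
Let $1\le s\le k-1$ and $2\le d\le2(k-s)+1$. A linear-time scheme with $d$-way tables and $\varepsilon(n)=o(n^{-(s-1)/2})$ has at least $D_s$ registers.
\end{theorem}

A fixed formula for one arm gives, by symmetry, a linear-time scheme with no registers. Since $D_1=k-1>0$, the case $s=1$ yields:

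\begin{corollary}\label{cor:closed}
Let $F$ be tame, and let each of $\tau_1,\dots,\tau_m$ be an arbitrary function of at most $2k-1$ integer linear combinations of the entries of $\bm x$. Then
$P(\bm x;\{0\})-F(\tau_1(\bm x),\dots,\tau_m(\bm x))$
does not tend to zero as $|\bm x|\to\infty$.
\end{corollary}

For two arms, this rules out replacing the usual sum by any fixed elementary expression in Beta functions of linear combinations of the counts. For more arms, it rules out any such expression in probabilities with fewer arms, merged or not.

The proof of Theorem~\ref{thm:lower} looks at states where the arms are nearly tied, and where the PPS has a normal limit. Fix weights $w_j>0$. For $\bm z\in\R^k$ let $w_S=\sum_{j\in S}w_j$ and $z_S=\sum_{j\in S}w_jz_j/w_S$, and define
\[
G_S(\bm z)=\mathbb P(Z_S>Z_j\text{ for all }j\notin S),
\]
where $Z_S\sim\mathcal N(z_S,1/w_S)$ and the $Z_j\sim\mathcal N(z_j,1/w_j)$ are independent. This depends on $\bm z$ only through $\Lambda_S\bm z=(z_S-z_j)_{j\notin S}$.

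Call a tame set \emph{thin} if it has empty interior. Call a finite family $\bm u$ of functions of a real variable \emph{free} if no thin set contains $(t,\bm u(t))$ for all large $t$. Informally, a free family satisfies no tame equation.

\begin{lemma}\label{lem:free}
Let $\Delta\subset\R^k$ be finite. For almost every $\bm z\in\R^k$, the functions
\[
u_{S,\bm c}(t)=G_S(t\bm c),\qquad S\in\cS_{k-1},\quad\bm c\in\bm z+\Delta,
\]
form a free family when one member is kept for each value of the pair $(S,\Lambda_S\bm c)$.
\end{lemma}

The proof, in Appendix~\ref{a:free}, adapts to tame relations the argument of Ostrowski (1946) and Kolchin (1968) for algebraic relations among integrals. Jaoui and Kirby (2025) study related questions for exponential algebraicity.

The lemma is used as follows. By feeding a scheme a few hypothetical patients and differencing its answers, we can recover all $D_s$ merged probabilities from its registers and some table entries. To remove the tables, we do this on a grid of states, arranged so that each table entry is constant along one direction of the grid. The grid has far more points than there are distinct table entries. With fewer than $D_s$ registers, the probabilities on the grid would then satisfy a tame equation, and this equation would persist in the normal limit. The count is in the spirit of Hilbert's (1902) remark on his thirteenth problem. The grid is found by the convexity argument of Erd\H{o}s (1964) for complete partite hypergraphs.

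\section{Case study: best and worst arms in the ESET design}\label{s:cs}

The Established Status Epilepticus Treatment (ESET) trial (Bleck et al., 2013), re-analysed by Kaddaj et al.\ (2024), has three arms and updates its probabilities in blocks. It also uses the posterior probability that each arm is \emph{worst}. We consider these two features as the trial size grows.

Let $P'(\bm x;S)$ be $P(\bm x;S)$ with successes and failures exchanged, so that $P'(\bm x;\{j\})$ is the probability that arm $j$ is worst. Running the original recursion twice stores twelve numbers. Two are redundant because probabilities sum to one. Three more are redundant because $P'(\bm x;S)=1-P(\bm x;S)$ when $|S|=2$. Nothing further can be saved, and blocking does not help.

\begin{theorem}\label{thm:eset}
Let $k=3$ and $d\in\{2,3\}$. The smallest number of registers in a linear-time scheme that outputs all $P(\bm x;\{j\})$ and $P'(\bm x;\{j\})$ exactly is seven. This statement and Theorem~\ref{thm:main} remain true if, for some fixed $\ell$, output is required only after every $\ell$-th patient.
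\end{theorem}

The proof is in Appendix~\ref{a:eset}.

\section{Discussion}\label{s:disc}

Merged arms enter the algorithm of Kaddaj et al.\ as a device for closing a recursion. Our results show that every exact linear-time scheme needs a register for each of them, apart from the one fixed by normalisation.

The model has limits. Registers hold real numbers, and rounding on an unbounded range is not a unit-cost operation, so a scheme that packs several numbers into the digits of one register must pay to unpack them. The normal distribution function on the whole line is not tame, and schemes are deterministic, so the Gaussian and Monte Carlo approximations lie outside the model. The lower bound is asymptotic and concerns the worst path, although the states that it uses are close to the null hypothesis of equal response rates. Finally, it bounds memory. Whether the constant $C_0$ of an exact scheme must also be exponential in $k$ remains open.

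\subsection{Guidance}

Table~\ref{tab} lists the minimum memory for several numbers of arms. For exact linear-time computation there is no smaller recursion to be found. Precomputation helps little: tabulating every two-armed probability saves only $k$ registers when $k\ge3$. Relaxing exactness helps greatly. With twenty arms, an error of $n^{-1+o(1)}$ needs 209 registers in place of over a million. If an extra factor $\log^4n$ in running time is also acceptable, Lemma~\ref{lem:refresh} achieves any finite order with no registers. These are statements about operation counts, and we have not optimised the constants or compared running times.

\begin{table}[ht]
\caption{Minimum number of registers for a linear-time scheme with two-way tables.}\label{tab}
\centering
\begin{tabular}{lrrrrr}
\hline\hline
Error after $n$ patients&$k=2$&3&7&12&20\\
\hline
$n^{-1/2+o(1)}$&1&2&6&11&19\\
$n^{-1+o(1)}$&1&5&27&77&209\\
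$n^{-3/2+o(1)}$&1&5&62&297&1349\\
Exact&1&5&125&4093&1048573\\
\hline\hline
\end{tabular}
\end{table}

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Proofs and auxiliary results}\label{app}

We use three published facts about tame sets.

\begin{enumerate}
\item[(T1)] The structure $\Ran$ is o-minimal (van den Dries and Miller, 1994): tame subsets of $\R$ are finite unions of points and intervals. The following are standard consequences (van den Dries, 1998). The closure of a thin set is thin. The image of a tame map $\R^p\to\R^{p'}$ with $p<p'$ is thin. A tame function on $\R^p$ is $C^2$, with tame derivatives, outside a closed thin set. A thin subset of $\R^p\times\R$ is covered by finitely many graphs of tame functions and a set $Z_0\times\R$ with $Z_0$ thin.
\item[(T2)] There is an o-minimal expansion of $\Ran$ in which every antiderivative of a continuous definable function on an interval is definable (Speissegger, 1999). Call its definable functions \emph{admissible}. If $\bm u$ is a family of admissible functions and $Z$ is tame, then $(t,\bm u(t))$ is either in $Z$ for all large $t$ or outside $Z$ for all large $t$.
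\item[(T3)] If a tame function has an asymptotic expansion $\sum_{i\geq0}c_it^{-i}$ as $t\to\infty$, then this series converges for large $t$ (van den Dries, Macintyre and Marker, 1997, Section~5).
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:main}

\begin{proof}
We have $1\le s\le k-1$, $\gamma>(s-1)/2$ and $d\le2(k-s)+1$, so Theorem~\ref{thm:lower} gives the lower bound. If $s=\lceil2\gamma\rceil$, Theorem~\ref{thm:upper} gives a matching scheme. Otherwise $s=k-\lfloor d/2\rfloor$. For $|S|=s+1$, the probability $P(\bm x;S)$ is then a function of $2(k-s)\le d$ sums of entries of $\bm x$, and can be read from a table. Lemma~\ref{lem:rec} now updates $(P(\bm x;S))_{S\in\cS_s}$ exactly in a bounded number of operations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{a:upper}

\begin{proof}
Consider the patients with $2^q\le n<2^{q+1}$. The first condition in line~3 triggers at most $1+2^q/h$ refreshes. The second triggers at most $2^q/h$ for each of the $2k$ entries. A refresh costs $k^{\cO(1)}D_sh$ operations by Lemma~\ref{lem:refresh}, and any other run costs $k^{\cO(1)}D_s$. Since $h=\cO(2^q)$, these patients cost $k^{\cO(1)}D_s2^q$ in total. Summing over $q$ gives the running time.

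Let $E_i$ be the largest error of a register with $|S|=i$ after any of these patients. Leaving layer $s$ unchanged amounts to applying Lemma~\ref{lem:rec} with the estimate $0$ for layer $s+1$, so put $E_{s+1}=1$. Patient $2^q$ triggers a refresh, and fewer than $h$ runs separate consecutive refreshes. In each of those runs, every update has at most $k$ coefficients, each at most $(h/2^q)^{1/2}$ in absolute value. Hence
\[
E_i\le2^{-(q+1)s}+k\,h^{3/2}2^{-q/2}E_{i+1},\qquad1\le i\le s .
\]
It follows that $E_1=\cO(h^{3s/2}2^{-qs/2})$, and $\varepsilon(n)\le kE_1$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:rec} and~\ref{lem:refresh}}\label{a:lemmas}

Let $X\sim\mathrm{Beta}(a,b)$, with $a,b\geq1$, have density $f$, mean $\mu=a/(a+b)$ and variance $\sigma^2=\mu(1-\mu)/(a+b+1)$. Since $f$ is log-concave, Lemmas~5.5 and~5.7 of Lov\'asz and Vempala (2007) give
\begin{equation}\label{eq:lv}
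\sup f\le1/\sigma,\qquad\mathbb P(|X-\mu|>L\sigma)\le e^{1-L}\quad(L>1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Put $g_S(p)=p(1-p)f_S(p)$. Integration by parts shows that increasing $a_S$ by one changes $F_S$ by $-g_S/a_S$, and increasing $b_S$ by one changes it by $g_S/b_S$. Moreover,
\[
f_Sg_j=f_jg_S=\kappa_{S,j}f_{S\cup\{j\}}\qquad(j\notin S).
\]
This gives the recursion when $j\notin S$. When $j\in S$, use the same identities in $P(\bm x;S)=1-\int_0^1F_S\,d\bigl(\prod_{i\notin S}F_i\bigr)$.

Integrating the display gives $\kappa_{S,j}\le\min(\sup g_j,\sup g_S)$. The function $p(1-p)f(p)$ is largest at $\mu$. By \eqref{eq:lv}, its value there is at most $\{\mu(1-\mu)(a+b+1)\}^{1/2}\le\min(a,b)^{1/2}$. The bounds follow, since $a_S\ge a_j$ and $b_S\ge b_j$ when $j\in S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refresh}]
Let $L=\lceil\log(8k/\eta)\rceil\geq3$. For complex $\zeta$ we have $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. Apply this to both factors of
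\[
f(\mu+\sigma\zeta)=f(\mu)\Bigl(1+\frac{\sigma\zeta}{\mu}\Bigr)^{a-1}\Bigl(1-\frac{\sigma\zeta}{1-\mu}\Bigr)^{b-1}.
\]
Since $\sigma\le\min(\mu,1-\mu)$, we have
\[
\Bigl|\frac{a-1}{\mu}-\frac{b-1}{1-\mu}\Bigr|=\Bigl|\frac1{1-\mu}-\frac1\mu\Bigr|\le\frac1\sigma,
\qquad\frac{a-1}{\mu^2}+\frac{b-1}{(1-\mu)^2}\le\frac1{\sigma^2}.
\]
Therefore $|f(\mu+\sigma\zeta)|\le\sigma^{-1}\exp(|\zeta|+|\zeta|^2/2)$.

Let $\tilde f$ equal the Taylor polynomial of $f$ at $\mu$ of degree $8L^2$ on $[\mu-L\sigma,\mu+L\sigma]\cap[0,1]$, and zero elsewhere. Cauchy's estimate on $|\zeta|=2L$, together with \eqref{eq:lv}, gives
\[
\|f-\tilde f\|_{L^1[0,1]}\le e^{1-L}+2L\,e^{2L+2L^2}2^{-8L^2}\le4e^{-L}\le\eta/(2k).
\]
Now $P(\bm x;S)$ is the integral of a product of at most $k$ Beta densities, in separate variables, over the region where the first variable is largest. Replacing each density by its approximation changes the integral by at most $(1+\eta/(2k))^k-1\le\eta$.

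Each $\tilde f$ is found from two binomial series in $\cO(L^4)$ operations. The new integral equals $\int_0^1\tilde f_S\prod_{j\notin S}\tilde F_j$, where $\tilde F_j(p)=\int_0^p\tilde f_j$. On each of at most $2k+1$ intervals, this integrand is a product of at most $k$ polynomials of degree $\cO(L^2)$. Multiplying out and integrating takes $\cO(k^3L^4)$ operations in all.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{a:lower}

\begin{proof}
Suppose that a scheme satisfies the hypotheses, with time constant $C_0$, and has $M\le D_s-1$ registers. Choose $\theta\in(0,1)$ and $w_0,\dots,w_{k-1}$, algebraically independent over $\mathbb Q$, so that every entry of
\[
\bm\xi=\bigl(w_0\theta,\,w_0(1-\theta),\dots,w_{k-1}\theta,\,w_{k-1}(1-\theta)\bigr)
\]
is at least $1$. For integer $t$ put $\bm x_t=\lfloor t\bm\xi\rfloor$, rounding each entry. Every entry of $\bm x_{t+1}-\bm x_t$ is at least $1$. Define a surjective linear map $H:\R^{2k}\to\R^k$ by
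\[
(H\bm y)_j=\frac{(1-\theta)y_{2j}-\theta y_{2j+1}}{w_j\sqrt{\theta(1-\theta)}} .
\]
Suppose that $\bm y_t/\sqrt t\to\bm y$, and let $X_S\sim\mathrm{Beta}(a_S,b_S)$ at the state $\bm x_t+\bm y_t$. By the central limit theorem for Beta variables, $\sqrt{t/(\theta(1-\theta))}\,(X_S-\theta)$ converges in law to $\mathcal N((H\bm y)_S,1/w_S)$. Consequently
\begin{equation}\label{eq:clt}
P(\bm x_t+\bm y_t;S)\longrightarrow G_S(H\bm y).
\end{equation}

\emph{Step 1: many states are cheap.} For $T\subseteq[k]$, the \emph{probe} $T$ is a failure on arm $0$ followed by a success on each arm of $T$ in increasing order. A probe increases each entry of the state by at most one. Put $C=6C_0|\bm\xi|$. Call a state \emph{cheap} if there is a path to it after which every probe would be processed in at most $C$ operations.

Let $\lambda$ be a large integer and let $\bm y\in\mathbb Z^{2k}$ satisfy $|\bm y|\le\lambda^{2/3}$. We claim that at least half of the states $\bm x_t+\bm y$ with $\lambda\le t<2\lambda$ are cheap. Build a path from $\bm x^0$ that visits these states in order and ends at $\bm x_{2\lambda}+\bm y$. On reaching one that is not cheap, continue with a probe that costs more than $C$, and then move on to the next. The path has at most $3\lambda|\bm\xi|$ patients, so it costs at most $C\lambda/2$. This proves the claim.

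\emph{Step 2: recovering the merged probabilities.} A computation of at most $C$ operations follows one of finitely many sequences of instructions, and its indices belong to a finite set of integer affine functions of the starting state $\bm x$. The table entries that a probe can read within $C$ operations therefore belong to a finite list
\[
\bm\tau(\bm x)=(\tau_1(\bm x),\dots,\tau_m(\bm x)),
\]
in which $\tau_i(\bm x)$ depends only on $L_i\bm x$, for an integer matrix $L_i$ with at most $d$ rows. Include in the list the entries of $\bm x$ and the Beta values in \eqref{eq:diff} below. Each branching condition, including whether two array addresses coincide, is a tame condition on the starting registers $\bm r$ and on $\bm\tau(\bm x)$. Hence, whenever a given probe costs at most $C$, its final output is a fixed tame function of $(\bm r,\bm\tau(\bm x))$.

Write $\bm x^T$ for the state after probe $T$. For $S\in\cS_s$ and $j=\min S$, the identities in the proof of Lemma~\ref{lem:rec} give
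\begin{equation}\label{eq:diff}
\begin{gathered}
\sum_{T\subseteq S\setminus\{j\}}(-1)^{|T|}P(\bm x^T;\{j\})=\int_0^1f_j\prod_{i\in S\setminus\{j\}}\frac{g_i}{a_i}\prod_{i\notin S}F_i=\beta_S\,P(\bm x^\emptyset;S),\\
\beta_S=\frac{B(a_S,b_S)}{\prod_{i\in S}B(a_i,b_i)\prod_{i\in S\setminus\{j\}}a_i},
\end{gathered}
\end{equation}
with all parameters taken at $\bm x^\emptyset$. Replace the probabilities on the left by the tame functions that give the scheme's outputs, and divide by $\beta_S$. This defines a tame map $\Psi:\R^M\times\R^m\to\R^{D_s}$, which we set to zero where it is undefined.

Suppose that $\bm x=\bm x_t+\cO(\sqrt t)$. Write $\mu_i$ and $\mu_S$ for the Beta means, and $\mathrm{KL}$ for the Kullback--Leibler divergence between Bernoulli laws. Since $\mu_i-\mu_S=\cO(t^{-1/2})$, Stirling's formula gives
\[
\beta_S\asymp t^{-(|S|-1)/2}\exp\Bigl(-\sum_{i\in S}(a_i+b_i)\,\mathrm{KL}(\mu_i\|\mu_S)\Bigr)\asymp t^{-(|S|-1)/2}.
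\]
The outputs have error $o(t^{-(s-1)/2})$, which is $o(\beta_S)$. Combining this with \eqref{eq:clt}, we obtain the following. If $\bm y_t/\sqrt t\to\bm y$ along a sequence $t\to\infty$ on which $\bm x_t+\bm y_t$ is cheap, then there are $\bm r_t\in\R^M$ with
\begin{equation}\label{eq:psi}
\Psi\bigl(\bm r_t,\bm\tau(\bm x_t+\bm y_t)\bigr)\longrightarrow\bigl(G_S(H\bm y)\bigr)_{S\in\cS_s}.
\end{equation}

\emph{Step 3: a direction for each table entry.} For $S\in\cS_s$, let $V_S\subset\mathbb Q^{2k}$ be the subspace on which the linear forms $a_S$, $b_S$ and $a_j,b_j$ $(j\notin S)$ all vanish. Then
\[
\dim V_S=2|S|-2<2k-d\le\dim\ker L_i .
\]
A rational vector space is not a finite union of proper subspaces. So there is an integer vector $\bm v_i\in\ker L_i$ that lies in none of the $V_S$. We claim that
\begin{equation}\label{eq:dir}
\Lambda_SH\bm v_i\ne\bm0\qquad(S\in\cS_s,\ 1\le i\le m).
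\end{equation}
Put $\eta_j=(1-\theta)v_{i,2j}-\theta v_{i,2j+1}$ and $\eta_S=\sum_{j\in S}\eta_j$. Coordinate $j$ of $\Lambda_SH\bm v_i$ vanishes only if $w_j\eta_S=w_S\eta_j$. The weights are linearly independent over $\mathbb Q(\theta)$, so this forces $\eta_S=\eta_j=0$. As $\theta$ is irrational, the forms $a_S,b_S,a_j,b_j$ then vanish at $\bm v_i$. This cannot hold for every $j\notin S$, because $\bm v_i\notin V_S$.

\emph{Step 4: eliminating the tables.} Let $N=m+1$, and index a grid by $\nu\in\{1,\dots,N\}^m$. Write $\nu_{-i}$ for $\nu$ without its $i$-th coordinate. Consider the tame map
\[
\bigl((\bm r_\nu)_\nu,\ (\phi_{i,\nu_{-i}})_{i,\nu_{-i}}\bigr)\longmapsto\bigl(\Psi(\bm r_\nu,\phi_{1,\nu_{-1}},\dots,\phi_{m,\nu_{-m}})\bigr)_\nu\in\R^{D_sN^m}.
\]
Its domain has dimension $MN^m+mN^{m-1}<D_sN^m$. By (T1), the closure $Z$ of its image is thin.

Let $\bm Y$ be uniform on $[0,1]^{2k}$, and let $\rho_{i,l}$ $(1\le i\le m,\ 1\le l\le N)$ be uniform on $[0,1]$, all independent. Fix $K>0$ and put
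\[
\bm Y_\nu=\bm Y+\sum_i\rho_{i,\nu_i}\bm v_i,\qquad
\bm y_\nu^\lambda=\lfloor K\sqrt\lambda\,\bm Y\rfloor+\sum_i\lfloor K\sqrt\lambda\,\rho_{i,\nu_i}\rfloor\bm v_i .
\]
Since $L_i\bm v_i=\bm0$, the value $\tau_i(\bm x_t+\bm y^\lambda_\nu)$ depends on $\nu$ only through $\nu_{-i}$.

The vectors $\bm y_\nu^\lambda$ all have the same law. By Step~1, for each large $\lambda$ there is a non-random $t=t(\lambda)\in[\lambda,2\lambda)$ such that $\bm x_t+\bm y_\nu^\lambda$ is cheap with probability at least $1/2$. Let $\chi_\nu$ be the indicator of this event. Conditionally on all variables except $\rho_{m,1},\dots,\rho_{m,N}$, the $N$ products $\prod_{\nu:\nu_m=l}\chi_\nu$ are independent and identically distributed. Jensen's inequality therefore gives $\mathbb E\prod_\nu\chi_\nu\ge(\mathbb E\prod_{\nu:\nu_m=1}\chi_\nu)^N$. Repeating this in the other coordinates shows that the whole grid is cheap with probability at least $2^{-N^m}$.

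Pass to a subsequence on which $K\sqrt{\lambda/t(\lambda)}$ converges to some $K'\in[K/2,K]$. With probability at least $2^{-N^m}$, the whole grid is cheap for infinitely many $\lambda$ in this subsequence. Also $\bm y^\lambda_\nu/\sqrt t\to K'\bm Y_\nu$. Since $Z$ is closed, \eqref{eq:psi} gives
\begin{equation}\label{eq:inZ}
\mathbb P\bigl(\bm U(K')\in Z\bigr)\ge2^{-N^m},\qquad\text{where }\bm U(K')=\bigl(G_S(K'H\bm Y_\nu)\bigr)_{\nu,\,S\in\cS_s}.
\end{equation}
Neither $Z$ nor $N$ depends on $K$, so \eqref{eq:inZ} holds for arbitrarily large $K'$.

\emph{Step 5: contradiction.} By \eqref{eq:dir}, almost surely the vectors $\Lambda_SH\bm Y_\nu$ are distinct for distinct $\nu$, for each $S\in\cS_s$. Given the $\rho_{i,l}$, the points $H\bm Y_\nu$ form a fixed finite set translated by $H\bm Y$, which has a density. By Lemma~\ref{lem:free}, the coordinates of $\bm U$ are almost surely distinct members of a free family. They are admissible by \eqref{eq:ode} below. So (T2) shows that almost surely $\bm U(K')\notin Z$ for all large $K'$. Thus $\mathbb P(\bm U(K')\in Z)\to0$, contradicting \eqref{eq:inZ}.
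\end{proof}

\subsection{Proof of Lemma~\ref{lem:free}}\label{a:free}

In this subsection all functions of $t$ are admissible, and statements about them refer to all large $t$. Write $\langle\bm u\rangle$ for the set of functions $F(t,\bm u(t))$ with $F$ tame. A subfamily of a free family is free. If $\bm u$ is free, then by (T2) the curve $(t,\bm u(t))$ avoids every thin set. It therefore lies in the interior of every tame set that contains it.

\begin{lemma}\label{lem:calc}
Let $\bm u$ be free.
\begin{enumerate}
\item[(a)] If $(\bm u,h)$ is not free, then $h\in\langle\bm u\rangle$.
\item[(b)] Let $h=F(t,\bm u)$ with $F$ tame. Suppose that $\bm u'=\bm A(t,\bm u)$ and $h'=R(t,\bm u)$, where $\bm A$ and $R$ are smooth and tame. Let $v$ be a member of $\bm u$ on which $\bm A$ does not depend, and let $\partial_v$ be the partial derivative in the corresponding argument. Then $\frac d{dt}\{\partial_vF(t,\bm u)\}=\partial_vR(t,\bm u)$.
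\item[(c)] If in addition $R$ does not depend on $v$, then $h-\omega v\in\langle\bm u\setminus v\rangle$ for some constant $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The curve $(t,\bm u,h)$ lies in a thin set, which we cover as in (T1). The curve avoids $Z_0\times\R$, so by (T2) it lies on one of the graphs.

(b) The curve $(t,\bm u)$ lies in an open tame set on which $F$ is $C^2$. The tame identity $\partial_tF+\sum_iA_i\,\partial_iF=R$ holds on the curve, and hence on a neighbourhood of it. Apply $\partial_v$ to this identity.

(c) By (b), $\partial_vF$ equals a constant $\omega$ on the curve, and hence on an open tame set $O$ containing it. Write points of $O$ as $(t,\bm y)$. Each line in the $y_v$ direction meets $O$ in finitely many intervals, and $F-\omega y_v$ is constant on each. The set $\{(t,\bm y_{-v},F(t,\bm y)-\omega y_v):(t,\bm y)\in O\}$ thus has finite fibres over $(t,\bm y_{-v})$, so it is thin. Now apply (a) to $\bm u\setminus v$ and $h-\omega v$.
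\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Let $\Phi$ be the standard normal distribution function. Put $\Phi_\alpha(t)=\Phi(\alpha t)$ and, for $j\notin S$,
\[
\alpha_{S,j}(\bm z)=(z_S-z_j)\big/\sqrt{1/w_S+1/w_j}.
\]
Conditionally on $Z_S=Z_j$, their common value has law $\mathcal N(z_{S\cup\{j\}},1/w_{S\cup\{j\}})$. Differentiating $G_S$ in each coordinate of $\Lambda_S\bm z$ therefore gives the normal counterpart of \eqref{eq:rec},
\begin{equation}\label{eq:ode}
u_{S,\bm c}'=\sum_{j\notin S}\Phi_{\alpha_{S,j}(\bm c)}'\;u_{S\cup\{j\},\bm c},\qquad u_{[k],\bm c}=1 .
\end{equation}
Define the \emph{level} of $u_{S,\bm c}$ to be $k-|S|$. The coefficients in \eqref{eq:ode} are smooth and tame, and the right-hand side involves only the level below. By induction, all members are admissible. Since $z_{S\cup\{j\}}=z_S-w_j(z_S-z_j)/w_{S\cup\{j\}}$,
\begin{equation}\label{eq:key}
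\Lambda_S\bm c\ \text{ and the pair }\ \bigl(\Lambda_{S\cup\{j\}}\bm c,\ \alpha_{S,j}(\bm c)\bigr)\ \text{ determine each other.}
\end{equation}

\emph{Choice of $\bm z$.} The linear form $\alpha_{S,j}$ has positive coefficients on $S$, a negative coefficient at $j$, and no others. Forms with different $(S,j)$ and $(S',j')$ can thus agree up to sign only in the \emph{swapped} case $S=\{j'\}$, $S'=\{j\}$. For $\bm z$ outside finitely many hyperplanes, the following therefore holds for all $\bm c,\bm c'\in\bm z+\Delta$.
\begin{enumerate}
\item[(G)] No $\alpha_{S,j}(\bm c)$ is zero. If $|\alpha_{S,j}(\bm c)|=|\alpha_{S',j'}(\bm c')|$, then either we are in the swapped case, or $(S,j)=(S',j')$ and $\alpha_{S,j}(\bm c)=\alpha_{S,j}(\bm c')$.
\end{enumerate}

\emph{Combinations of normal distribution functions.} Let $\cE$ be the linear span of $1$ and the $\Phi_\alpha$ with $\alpha>0$. It contains $\Phi_{-\alpha}=1-\Phi_\alpha$. Suppose that $e=\omega_0+\sum_{i\geq1}\omega_i\Phi_{\alpha_i}$ is a finite sum with $0<\alpha_1<\alpha_2<\cdots$ and $\omega_1\ne0$. The expansion of Mills' ratio gives
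\[
\frac{e(\infty)-e(t/\alpha_1)}{\omega_1\Phi'(t)}\sim\sum_{i\ge0}(-1)^i(2i-1)!!\;t^{-2i-1},
\]
because the terms with larger $\alpha_i$ contribute exponentially little. This series diverges, so $e$ is not tame, by (T3). Hence $1$ and the $\Phi_\alpha$ with $\alpha>0$ form a basis of $\cE$, and the only tame elements of $\cE$ are constants. We say that $\alpha>0$ \emph{occurs} in $e$ if $\Phi_\alpha$ has a non-zero coefficient in $e$.

\emph{Induction on the level.} Let $\bm u^r$ consist of the members of level at most $r$, with $\bm u^0$ empty. The members of level one are functions $\Phi_{\alpha_{S,j}(\bm c)}$ with $S\cup\{j\}=[k]$. Let $\cE_1\subset\cE$ be their span together with $1$. We prove the following for $1\le r\le k-1$.
\begin{enumerate}
\item[(A$_r$)] If $e+\sum_u\omega_uu\in\langle\bm u^{r-1}\rangle$, where the sum is over the members of level $r$, then all the constants $\omega_u$ are zero. Here $e=0$ if $r=1$, and $e$ is any element of $\cE$ if $r\ge2$.
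\item[(B$_r$)] The family $\bm u^r$ is free, and $\cE\cap\langle\bm u^r\rangle=\cE_1$.
\end{enumerate}
The lemma is contained in (B$_{k-1}$). Distinct members of level one have distinct values of $|\alpha|$, by (G). The swapped case could arise here only for $k=2$, where it is excluded because $S\ne\{0\}$. The preceding paragraph therefore proves (A$_1$).

\emph{Proof of} (B$_r$) \emph{from} (A$_r$) \emph{and, if $r\geq2$,} (B$_{r-1}$). Let $\bm v$ be a set of members of level $r$ such that $(\bm u^{r-1},\bm v)$ is free. Suppose that $h\in\langle\bm u^{r-1},\bm v\rangle$ is either a member of level $r$ or an element of $\cE$. By \eqref{eq:ode}, the derivatives of $h$, $\bm u^{r-1}$ and $\bm v$ are smooth tame functions of $(t,\bm u^{r-1})$ alone. Applying Lemma~\ref{lem:calc}(c) once for each member of $\bm v$ gives constants $\omega_v$ with
\begin{equation}\label{eq:peel}
h-\sum_{v\in\bm v}\omega_vv\in\langle\bm u^{r-1}\rangle .
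\end{equation}
Add the members of level $r$ to $\bm u^{r-1}$ one at a time. If freeness first failed on adding $h$, then Lemma~\ref{lem:calc}(a) and \eqref{eq:peel} would contradict (A$_r$). So $\bm u^r$ is free. Next apply \eqref{eq:peel} to $h\in\cE\cap\langle\bm u^r\rangle$. If $r=1$, the left side is a tame element of $\cE$, hence constant, and so $h\in\cE_1$. If $r\ge2$, then all $\omega_v$ vanish by (A$_r$), and $h\in\cE_1$ by (B$_{r-1}$).

\emph{Proof of} (A$_r$) \emph{from} (B$_{r-1}$), \emph{for $r\ge2$.} Suppose that $e+\sum\omega_{S,\bm c}u_{S,\bm c}=F(t,\bm u^{r-1})$ with $F$ tame. Fix a member $u_{S^*,\bm c^*}$ of level $r$. Let $T=S^*\cup\{j^*\}$, where $j^*=0$ if $|S^*|=1$, and $j^*$ is any arm outside $S^*$ otherwise. Then $v=u_{T,\bm c^*}$ has level $r-1$, so it appears on no right-hand side of the system \eqref{eq:ode} for $\bm u^{r-1}$. By Lemma~\ref{lem:calc}(b) and \eqref{eq:ode}, the function $\partial_vF(t,\bm u^{r-1})$ differs by a constant from
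\begin{equation}\label{eq:ev}
e_v=\sum\omega_{S,\bm c}\,\Phi_{\alpha_{S,j}(\bm c)} .
\end{equation}
Here the sum runs over the members $u_{S,\bm c}$ of level $r$ with $S\subset T$ and $\Lambda_T\bm c=\Lambda_T\bm c^*$, and $j$ is the element of $T\setminus S$. Thus $e_v\in\cE\cap\langle\bm u^{r-1}\rangle=\cE_1$.

The values $|\alpha_{S,j}(\bm c)|$ in \eqref{eq:ev} are distinct, by (G) and \eqref{eq:key}. The swapped case does not arise, because $|T|=2$ implies $0\in T$, while $S\neq\{0\}$. Since $T\ne[k]$, (G) also shows that none of these values occurs in an element of $\cE_1$. Every coefficient in \eqref{eq:ev} is therefore zero, including $\omega_{S^*,\bm c^*}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eset}}\label{a:eset}

\begin{proof}
\emph{Best and worst arms.} Seven registers suffice, as explained in Section~\ref{s:cs}. For the lower bound we follow Appendix~\ref{a:lower} with $s=2$. Identity \eqref{eq:diff} holds for $P'$ up to the sign $(-1)^{|S|-1}$, and the limit of $P'$ in \eqref{eq:clt} is $G_S(-H\bm y)$. We give $\Psi$ two further coordinates, namely the outputs for $P'(\bm x^\emptyset;\{1\})$ and $P'(\bm x^\emptyset;\{2\})$.

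Since $d\le3$, we can choose each $\bm v_i$ in Step~3 so that, for every $S$ and $j\notin S$, the four forms $a_S,b_S,a_j,b_j$ do not all vanish at it. Then $\alpha_{S,j}(H\bm v_i)\neq0$, so almost surely every $\alpha_{S,j}$ is injective on the points $\bm c=H\bm Y_\nu$. It remains to show that, under this injectivity, the family in Lemma~\ref{lem:free} stays free when we add $G_{\{i\}}(-t\bm c)$ for $i=1,2$. By inclusion--exclusion,
\[
G_{\{i\}}(-t\bm c)=1-e_{i,\bm c}(t)+u_{\{i\},\bm c}(t),\qquad e_{i,\bm c}=\sum_{j\ne i}\Phi_{\alpha_{\{i\},j}(\bm c)} .
\]
We may therefore add the $e_{i,\bm c}$ instead. Treat them as further members of level one, and enlarge $\cE_1$ accordingly. Only (A$_1$) and (A$_2$) need to be checked again.

By (G) and injectivity, $|\alpha_{\{i\},0}(\bm c)|$ occurs in $e_{i,\bm c}$ and in no other member of level one. So (A$_1$) still holds. In (A$_2$), the sum \eqref{eq:ev} is a single term $\omega\Phi_{\alpha_{\{i\},0}(\bm c)}$, and it lies in the enlarged $\cE_1$. Comparing the coefficients at all the values $|\alpha_{\{i'\},0}(\bm c')|$ shows that it equals $\omega e_{i,\bm c}$ plus an element of the original $\cE_1$. If $\omega\ne0$, then $|\alpha_{\{1\},2}(\bm c)|$ would occur in it, which is false. So $\omega=0$, as required.

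\emph{Blocks.} The upper bounds are unaffected. For the lower bounds, take every entry of $\bm\xi$ to be at least $\ell$. Let probe $T$ consist of the number of failures on arm $0$, between $1$ and $\ell$, that completes a block, followed by $\ell$ successes on each arm of $T$. This number of failures is a function of $|\bm x|$, which we include in $\bm\tau$. By telescoping, the alternating sum in \eqref{eq:diff} becomes a sum of $\ell^{|S|-1}$ terms $\beta_SP(\bm x';S)$, each evaluated at a state $\bm x'=\bm x+\cO(1)$. Dividing by the sum of these values of $\beta_S$ gives a weighted average of the $P(\bm x';S)$, which has the limit \eqref{eq:clt}. Thus \eqref{eq:psi} holds, and the remaining steps are unchanged.
\end{proof}

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bleck, T., et al., 2013. The Established Status Epilepticus Trial 2013. \emph{Epilepsia} 54 (Suppl.\ 6), 89--92.

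Cook, J.D., 2003. Numerical computation of stochastic inequality probabilities. Technical report, University of Texas M.D.\ Anderson Cancer Center.

van den Dries, L., 1998. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

van den Dries, L., Macintyre, A., Marker, D., 1997. Logarithmic-exponential power series. \emph{J. London Math. Soc.} 56, 417--434.

van den Dries, L., Miller, C., 1994. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85, 19--56.

Erd\H{o}s, P., 1964. On extremal problems of graphs and generalized graphs. \emph{Israel J. Math.} 2, 183--190.

Hilbert, D., 1902. Mathematical problems. \emph{Bull. Amer. Math. Soc.} 8, 437--479.

Jaoui, R., Kirby, J., 2025. Integration in finite terms and exponentially algebraic functions. arXiv:2510.26248.

Jeunen, O., 2025. Counterfactual inference under Thompson sampling. arXiv:2504.08773.

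Kaddaj, D., Baas, S., Tang, E.Y.N., Robertson, D.S., Pin, L., Villar, S.S., 2024. Thompson, Ulam, or Gauss? Multi-criteria recommendations for posterior probability computation methods in Bayesian response-adaptive trials. arXiv:2411.19871.

Kolchin, E.R., 1968. Algebraic groups and algebraic dependence. \emph{Amer. J. Math.} 90, 1151--1164.

Koyama, T., Takemura, A., 2015. Calculation of orthant probabilities by the holonomic gradient method. \emph{Japan J. Ind. Appl. Math.} 32, 187--204. arXiv:1211.6822.

Lov\'asz, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.

Miller, E., 2014. Formulas for Bayesian A/B testing. \texttt{evanmiller.org/bayesian-ab-testing.html}.

Ostrowski, A., 1946. Sur les relations alg\'ebriques entre les int\'egrales ind\'efinies. \emph{Acta Math.} 78, 315--318.

Schneider, C., 2010. Parameterized telescoping proves algebraic independence of sums. \emph{Ann. Comb.} 14, 533--552.

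Speissegger, P., 1999. The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.} 508, 189--211.

Thompson, W.R., 1933. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} 25, 285--294.

Wimp, J., 1983. Irreducible recurrences and representation theorems for ${}_3F_2(1)$. \emph{Comput. Math. Appl.} 9, 669--678.

Zeilberger, D., 1992. Gauss's ${}_2F_1(1)$ cannot be generalized to ${}_2F_1(x)$. \emph{J. Comput. Appl. Math.} 39, 379--382.

\endgroup

\end{document}
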